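# Which Delays Matter in Biased Dueling Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the biased dueling bandit problem, a win of the first arm is reported after a random delay and a loss is never reported. If the delay depends on what is compared, $K$ arms come with order $K^2$ delay distributions. We ask which of them the regret has to depend on. We show that the $K-1$ distributions of the Condorcet winner's own duels are enough, with no transitivity assumption and no quadratic cost in $K$. All other pairs may be arbitrarily slow or silent. Number the arms by increasing gap $\Delta_j$, and suppose that the winner's duel with arm $j$, in either order, is decided within $d_j$ steps with probability $q_j$. Without any information about the delays, we obtain regret

$$O\Big(\sum_{j\ge2}\frac{\log T}{q_j\Delta_j}\Big)+\tilde O\Big(\max_{j\ge2}\Delta_jd_j+\max_{j\ge2}\frac{j}{q_j\Delta_j}\Big).$$

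The first two terms are familiar from ordinary bandits. The third charges a slow arm in proportion to its rank, and is specific to duels. We prove that none of the three can be dropped. In particular, the bound known for ordinary bandits fails for duels by a factor of $K$, up to logarithms.

## 1 Introduction

Recommendation and search systems often learn from comparisons. The dueling bandit problem (Yue et al., 2012) models this: the learner shows two arms and observes which is preferred. Yi, Kang and Li (2024) pointed out that such feedback is often late and one-sided. The learner sees only conversions, so a user who has not yet decided looks like a user who prefers the second arm. They analyzed this *biased* problem with one delay distribution shared by all pairs. In a footnote they noted that users may hesitate longer over close comparisons, and that their analysis extends to delays that depend on the pair.

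Pair dependence raises a question that does not exist for a shared distribution. A large catalogue contains many pairs on which users are slow or never decide, such as two equally irrelevant products. **Which of these delays must the learner pay for?**

One could compare all pairs in turn and remove every beaten arm. This waits only for the winner's duels, but its regret is quadratic in $K$ even without delay. To be linear in $K$, an algorithm has to use promising arms more often than others. Uneven delays interfere with this step, because a poor arm whose wins arrive quickly looks more promising than the true winner.

Our contributions are the following.

- We give an algorithm, VWE-Delay (Victory-Weighted Elimination), whose regret is nearly linear in $K$ and involves only the winner's gaps and delays (Theorem 4). It takes no input about the delays, and its additive delay term is tight up to a constant.
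- We add a verification stage that makes the coefficient of $\log T$ optimal up to a constant, in the worst case over the remaining pairs (Theorem 6).
- We show that one rarely answered duel of the winner can cost $K$ times more than one rarely answering arm costs in an ordinary bandit (Theorem 7). Our upper bounds match this cost up to logarithms.
- We determine the price of hesitation. If a comparison with margin $\delta$ has median delay at most $\delta^{-\beta}$, with $\beta\ge1$, the minimax regret is $\tilde\Theta(\sqrt{KT}+T^{1-1/\beta})$ (Corollary 5).

### 1.1 Related Work

Yi et al. (2024) give one algorithm for a known delay distribution and one for a known mean. Both bounds contain terms quadratic in $K$; the second is of order $K\sum_j\log T/\Delta_j+K^2\mathbb E[D]$. Wang et al. (2026) and Oh (2026) study delayed duels in parametric models, Brandt et al. (2024) study identification from delayed duels, and Agarwal et al. (2022) study batched duels.

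With immediate feedback, Saha and Gaillard (2022) obtain regret $O(\sum_j\log T/\Delta_j)$, and Maiti et al. (2024) identify the winner at a cost governed by its own gaps. The reduction of Saha and Gaillard also transfers the guarantees of delayed adversarial algorithms such as that of Zimmert and Seldin (2020). Those guarantees assume that delays do not depend on the action.

The closest results concern ordinary bandits with arm-dependent delays. Lancewicki et al. (2021, Theorem 2) prove a bound of order $\sum_j\log T/(q_j\Delta_j)+\log K\max_j\Delta_jd_j$, where arm $j$ and the best arm each report within $d_j$ steps with probability at least $q_j$. We adopt their use of a separate quantile for each arm. Manegueu et al. (2020) treat arm-dependent delays when only conversions are seen.

Several of our tools are borrowed. Swapping positions to cancel a presentation bias is standard (Radlinski and Joachims, 2006). Urns that reinforce the winner of a comparison were studied by Laslier and Laslier (2013) and Brandl and Brandt (2021). Sharing time among tests of all lengths goes back to Levin (1973). Finding a candidate and then verifying it is the scheme of Karnin (2016); see also Wang and Ding (2026). What is new here is the weighting rule and its analysis when eliminations arrive late and out of order.

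### 1.2 Organization

Section 2 defines the model. Sections 3 and 4 present the two algorithms with their guarantees, Section 5 gives the lower bounds, and Section 6 discusses what remains open. The longer proofs are in Appendices A–C.

## 2 Problem Setting

There are $K\ge2$ arms and a known horizon $T\ge K$, which we take to be even in the upper bounds. Arm $i$ beats arm $j$ with probability $\mu_{ij}=1-\mu_{ji}$. Arm 1 is a Condorcet winner, and $\Delta_j=\mu_{1j}-\frac12$. We number the arms so that $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$. The learner does not know this numbering.

Each ordered pair has an unknown delay distribution $\mathcal D_{ij}$ on $\{1,2,\dots\}\cup\{\infty\}$. Step $t$ proceeds as follows.

1. The learner sees $Y_{t',t}=X_{t'}\,\mathbb I(D_{t'}\le t-t')$ for every $t'<t$.
2. It selects a pair $(u_t,v_t)$, possibly with $u_t=v_t$.
3. The environment independently draws $X_t\sim\mathrm{Bernoulli}(\mu_{u_tv_t})$ and $D_t\sim\mathcal D_{u_tv_t}$.

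The regret is $\mathcal R(T)=\sum_{t\le T}(\Delta_{u_t}+\Delta_{v_t})/2$.

We assume that $\mathcal D_{1j}=\mathcal D_{j1}$ for $j\ge2$, and write $\tau_j$ for its distribution function. Nothing is assumed about the other pairs. Some condition of this kind is needed. Suppose $K=2$, $\mu_{12}=2/3$, and all delays equal 1, except that $(1,2)$ has infinite delay half of the time. Both orders then convert with probability $1/3$, and the winner cannot be identified.

Throughout, $d_2,\dots,d_K$ are **arbitrary** positive integers with $q_j:=\tau_j(d_j)>0$. The algorithms do not use them, so each bound holds for the best choice. Define $x_j=1/(q_j\Delta_j^2)\ge4$ and

$$H=\sum_{j\ge2}\frac1{q_j\Delta_j},\qquad B=\max_{j\ge2}\Delta_jd_j,\qquad G=\max_{j\ge2}\frac j{q_j\Delta_j}.$$

We always have $H/\log K\le G\le KH$. If $q_j\Delta_j$ is nondecreasing in $j$, then $G\le2H$. Logarithms are natural, and $C$ denotes a universal constant that may change from line to line.

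## 3 Algorithm: Unknown Pair-Dependent Delays

### 3.1 Pairwise Test

Group the steps into *slots* of two. To play a slot of the pair $(u,v)$ means to play $(u,v)$ and then $(v,u)$. After $n$ such slots, let $A(d)$ count the duels $(u,v)$ that converted with delay at most $d$, and let $A'(d)$ count the same for $(v,u)$. The score

$$Z(d)=\sqrt{A(d)}-\sqrt{A'(d)}$$

is observable $d$ slots after the last of the $n$ slots.

**Proposition 1.** Let $j\ge2$ and $\ell>0$.

1. If $(u,v)=(j,1)$, then $\mathbb P(Z(d)>2\sqrt\ell)\le2e^{-\ell}$ for all $n$ and $d$.
2. If $(u,v)=(1,j)$ and $n\ge64\ell x_j$, then $\mathbb P(Z(d_j)\le2\sqrt\ell)\le2e^{-\ell}$.

*Proof.* Let $A$ be binomial with mean $a$. Chernoff's bound for either tail at the point $y$ has exponent $y\log(y/a)-y+a\ge(\sqrt y-\sqrt a)^2$. So $\sqrt A$ deviates from $\sqrt a$ by at least $\sqrt\ell$ in a given direction with probability at most $e^{-\ell}$. In case 1, $\mathbb EA(d)\le\mathbb EA'(d)$. In case 2,

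$$\sqrt{\mathbb EA(d_j)}-\sqrt{\mathbb EA'(d_j)}\ge\sqrt{nq_j}\Big(\sqrt{\tfrac12+\Delta_j}-\sqrt{\tfrac12}\Big)\ge\tfrac12\sqrt{nq_j}\,\Delta_j\ge4\sqrt\ell.$$

In both cases the stated event forces one of two such deviations. ∎

### 3.2 Algorithm

The required test length is unknown, so we run all lengths on a fixed timetable. Put $\ell=\lceil3\log T\rceil$. Give slot $s=2^a(2b+1)$ the *level* $\lambda=2^a+(b\bmod2^a)$. The slots of level $\lambda$ form a residue class modulo $2^{2a+1}\le2\lambda^2$. Cut them into consecutive groups of $\ell2^\lambda$ slots, called *matches*, and let

$$\rho_\lambda=2^{2a+1}\ell2^\lambda\le2\lambda^2\ell2^\lambda.$$

Any $\rho_\lambda$ consecutive slots contain the first slot of exactly one match of level $\lambda$. If such a match $m$ has first slot $s_m$, it ends before slot $s_m+\rho_\lambda$.

The algorithm works in *epochs*, each of which halves the active set $\mathcal A$. A match is *live* if it is not void, it started in the current epoch, and both of its arms are active.

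**Algorithm 1: VWE-Delay**

*Input:* $K,T$. *Initialization:* $\mathcal A=\{1,\dots,K\}$, $k=K$, and credits $c_i=0$.

For each slot $s=1,\dots,T/2$, with $m$ the match containing $s$:

1. Let $p$ be the distribution on $\mathcal A$ proportional to the weights $w_i=1+c_i$.
2. If $s=s_m$, declare $m$ void with probability $\frac12$. Otherwise draw its *challenger* and its *target* independently from $p$, and declare it void if they coincide.
3. If $m$ is live, play a slot of the pair (challenger, target). Otherwise draw $i\sim p$ and play $(i,i)$ twice.
4. Inspect all started matches, one at a time in order of their start. If the inspected match is live, its last slot was $s-d$ with $d\ge1$, and its score satisfies $Z(d)>2\sqrt\ell$, then:
   - remove its target from $\mathcal A$ and add 1 to its challenger's credit;
   - if now $|\mathcal A|=\lceil k/2\rceil$, set $k\leftarrow\lceil k/2\rceil$, divide all credits by 4, and begin a new epoch.

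The algorithm never waits for an answer. Credit is earned only by removing an arm, so little credit is ever issued, in whatever order the answers arrive. This limits how far other arms can dilute the winner's weight. Meanwhile the winner removes arms at a rate proportional to its own weight. That weight therefore grows geometrically as long as we keep playing arms that the winner can remove, and it can double only $O(\log K)$ times.

### 3.3 Regret Analysis

Let $k(s)$ and $w_j(s)$ be the values at the start of slot $s$, with $w_j(s)=0$ if $j$ is inactive. A slot belongs to the epoch in force at its start. Call a slot $s\le T/2$ *contested* if arm 1 and at least one other arm are active at its start.

**Lemma 2.** There are at most $\lceil\log_2K\rceil$ epochs with $k\ge2$. During each of them:

1. More than $k/2$ arms are active, and at most $k/2$ arms are removed.
2. The weights of active arms do not decrease, and $\sum_i\bar w_i\le2k$, where $\bar w_i$ is the largest weight of arm $i$ in the epoch.
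3. Every active arm satisfies $w_i/(2k)\le p(i)\le2w_i/k$.

If $g_e$ is the increase of $\log(1+c_1)$ in epoch $e$, before the closing division, then $\sum_eg_e\le6\log K$. Arm 1 is removed with probability at most $1/T$.

The level suited to arm $j$ is $\lambda_j=\lceil\log_2(64x_j)\rceil$. Its matches start every $r_j:=\rho_{\lambda_j}$ slots, and $r_j\le Cx_j\log^2x_j\log T$. The next lemma is the main step. It bounds the use of all suboptimal arms together, each on its own time scale.

**Lemma 3.**

$$\mathbb E\sum_{s\text{ contested}}\ \sum_{j\ge2}\frac{w_j(s)}{k(s)}\cdot\frac1{k(s)r_j+d_j}\le C\log K.$$

**Theorem 4.** VWE-Delay satisfies

$$\mathbb E[\mathcal R(T)]\le1+C\log K\cdot\max_{j\ge2}\ \Delta_j\min\big\{T,\ d_j+j\,x_j\log^2x_j\,\log T\big\}.$$

In particular, its regret is $O(B\log K)+\tilde O(G)$.

The proofs are in Appendix A, together with that of the following consequence.

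**Corollary 5.** Let $\beta\ge1$. Consider the instances in which every pair with $\delta=|\mu_{ij}-\frac12|>0$ has median delay at most $\delta^{-\beta}$. The minimax regret is $\tilde\Theta(\sqrt{KT}+T^{1-1/\beta})$, and VWE-Delay attains it without knowing $\beta$.

Thus hesitation preserves the $\sqrt T$ rate exactly when $\beta\le2$.

**Remark 1 (delays attached to items).** Suppose instead that $\mathcal D_{ij}$ depends only on the first arm $i$. Replace the second duel $(v,u)$ of each slot by $(u,u)$. The two counts again share a delay distribution, and the proof of Proposition 1 applies unchanged, with every $\tau_j$ equal to the distribution function of arm 1. The regret of a slot grows by a factor of at most $3/2$. So Theorems 4 and 6 hold, and involve only the winner's delay distribution. If its median is $d$, the regret is $\tilde O(\sqrt{KT}+d)$. By contrast, for ordinary bandits with conversions and delay tails $\mathbb P(D>t)\le t^{-\alpha}$, Manegueu et al. (2020) prove a lower bound of order $T^{1-\alpha}$.

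## 4 Algorithm: Optimal Leading Term

### 4.1 Algorithm

In Theorem 4 the rank $j$ multiplies $\log T$. To separate the two, we use VWE-Delay at low confidence to propose a winner, and then check the proposal directly.

Put $L=\lceil5\log T\rceil$. After every slot, an ordered pair $(a,j)$ becomes *certified* if, for some $n,d\ge1$, its first $n$ verification slots are all at least $d$ slots old and have score $Z(d)>2\sqrt L$. Verification slots and certificates are kept across phases.

**Algorithm 2: Verified VWE-Delay**

For phases $i=1,2,\dots$, until time $T$, with $T_i=(2K)^{2^i}$:

1. Run a fresh copy of Algorithm 1 with horizon $T_i$, stopping as soon as a single arm $a$ remains. If that does not happen, go to the next phase.
2. For at most $T_i$ slots, cycle through the arms $j\ne a$ for which $(a,j)$ is not certified, playing one verification slot of $(a,j)$ for each.
3. As soon as all pairs $(a,j)$ are certified, play $(a,a)$ until time $T$.

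### 4.2 Regret Analysis

**Theorem 6.** Let $\Lambda=K+\log T+\max_{j\ge2}(x_j+d_j)$. Algorithm 2 satisfies

$$\mathbb E[\mathcal R(T)]\le CH\log T+C(B+G)\log K\log^3\Lambda.$$

The proof is in Appendix B. The horizon enters the second term only through $\log\log T$.

**Remark 2.** For a shared delay distribution with median $d$, the leading term is $O(\sum_j\log T/\Delta_j)$, the optimal rate without delay. The remainder is $\tilde O(d+\sum_j1/\Delta_j)$. Up to logarithms, this improves the two terms of the known-mean bound of Yi et al. (2024) by factors $K$ and $K^2$. It also answers their question of whether one can do without any knowledge of the delay.

## 5 Lower Bounds

The instances in this section have $\mathcal D_{ij}=\mathcal D_{ji}$ for all pairs. The bounds hold even if losses are reported as well as wins, so they come from the duel structure rather than from the bias. The proofs are in Appendix C.

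We begin with the term $G$. Fix $\Delta\in(0,\frac14]$, $q\in(0,1]$ and $T\ge K/(q\Delta^2)$, and put $\varepsilon=\sqrt{(K-1)/(192T)}<\Delta$. Single out an arm $z$. Its duels with other arms have delay 1 with probability $q$, and infinite delay otherwise. All remaining duels have delay 1.

- In instance $I_0$, arm $z$ beats every other arm with margin $\Delta$, and the other arms are tied.
- For $a\ne z$, instance $I_a$ differs from $I_0$ only in the duels of $a$. Arm $a$ beats $z$ with margin $\Delta$, and every other arm with margin $\varepsilon$.

**Theorem 7.** Every algorithm has expected regret at least $\Delta T/4$ on $I_0$, or at least $(K-1)/(3072\,q\Delta)$ on some $I_a$.

In $I_a$ the winner has only one slow duel, and $H\le1/(q\Delta)+14\sqrt{KT}$. But $z$ has rank $K$, so $G\ge K/(q\Delta)$. An algorithm that avoids linear regret on $I_0$ has to pay this rank factor.

For example, let $K\ge4$, $\Delta=\frac14$, $q=K^{-4}$, $T=K^7$ and all $d_j=1$. Then $B\le1$, while $H\le4K^5$ on $I_0$ and $H\le18K^4$ on each $I_a$. On one of these instances the regret is $\Omega(KH)$. Hence **no algorithm has regret $K^{1-\eta}(H+B)\operatorname{polylog}T$ on all instances, for any $\eta>0$**. For ordinary bandits, $O(H\log T+B\log K)$ is attainable.

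The other two terms are necessary by standard arguments. Call an algorithm *consistent* if its regret is $T^{o(1)}$ on every instance in which each pair has finite delay with positive probability. Write $\tau_j(\infty)=\lim_{d\to\infty}\tau_j(d)$.

**Proposition 8.**

1. For any gaps in $(0,\frac14]$ and any distributions $\mathcal D_{1j}$ with $\tau_j(\infty)>0$, the other pairs can be chosen so that every consistent algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathcal R(T)]}{\log T}\ge\frac1{48}\sum_{j\ge2}\frac1{\tau_j(\infty)\Delta_j}.$$
2. For every integer $b\ge1$, every $T\ge2Kb$ and every algorithm, there is an instance with $B\le b+1$, $G\le4K$ and all $x_j\le4K^2$ on which $\mathbb E[\mathcal R(T)]\ge\frac b4\log K$.

Part 1 matches Theorem 6 when each $d_j$ is chosen with $q_j\ge\tau_j(\infty)/2$. Part 2 matches Theorem 4 up to a constant when $b\ge K\log^2K\log T$.

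## 6 Discussion

Of the order $K^2$ delay distributions in a biased dueling bandit, the learner has to pay only for the $K-1$ that involve the winner. When these are measured at a common quantile, it pays what it would pay in an ordinary bandit, up to logarithms. When response rates are uneven there is a further cost $G$, because the one arm that can expose a convincing impostor has to be found among many.

Our lower bounds concern families of instances, and we do not claim optimality on each instance. Fast duels among suboptimal arms can make an instance easier than our bounds suggest. The logarithmic factors multiplying $G$ are not known to be necessary. We have not optimized constants or run experiments. Finally, the analysis uses the fact that one defeat disqualifies an arm, so for Copeland and Borda winners the question of which delays matter remains open.

## Appendix A. Regret Analysis of VWE-Delay

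### A.1 Proof of Lemma 2

The number of epochs and part 1 follow from the halving rule.

We claim that the total credit at the start of an epoch is at most $k/2$. This holds initially. An epoch adds at most $k/2$, so the total after division is at most $k/4\le\lceil k/2\rceil/2$, which proves the claim. Therefore $\sum_i\bar w_i\le k+k/2+k/2$, giving part 2. The total active weight lies in $[k/2,2k]$, giving part 3.

The quantity $\log(1+c_1)$ starts at 0, never exceeds $\log(2K)$, and drops by at most $\log4$ at each division. Hence

$$\sum_eg_e\le\log(2K)+\lceil\log_2K\rceil\log4\le6\log K.$$

Finally, there are at most $T/2$ matches and $T/2$ values of $d$. By Proposition 1, arm 1 is removed with probability at most $(T/2)^2\cdot2e^{-\ell}\le1/T$. ∎

### A.2 Conditioning on the Eliminations

The weights depend on the outcomes of overlapping matches. We handle this by conditioning only on the eliminations.

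Give each match an independent *seed*. It contains the coin, two uniform variables for drawing the arms, and, for every possible pair, the outcomes and delays of all duels that the match would play. This gives the correct law for the run. Duels played outside live matches affect no decision.

The *record* $\xi_m$ of match $m$ is either "void" or a triple $(i,j,\theta)$. Here $i$ is the challenger, $j$ is the target, and $\theta\le\infty$ is the first slot at which the score would pass the test if the match were played in full. A match that ceases to be live never becomes live again. So $m$ removes its target exactly when it is live at its inspection in slot $\theta$.

Let $\nu_m$ be the law of the record produced by a fresh seed and the distribution $p$ in force at slot $s_m$. The *ledger* is the list of eliminations so far, each with its slot, match, challenger and target. It determines all past and present active sets, weights and epochs. Hence it determines $\nu_m$ from the start of slot $s_m$ on.

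**Lemma 9.** Fix a match $m$ and a moment no earlier than the start of slot $s_m$. The moment is either the start of a slot or the instant before an inspection. Let $\mathcal L$ be the ledger at that moment. On the event that $m$ does not appear in $\mathcal L$:

1. $\mathbb P(\xi_m=\xi\mid\mathcal L)\le2\nu_m(\xi)$ for every $\xi$.
2. $\mathbb P(\xi_m=\xi\mid\mathcal L)\ge\nu_m(\xi)$ if $\xi=(i,j,\theta)$ and the inspection of $m$ in slot $\theta$ has not yet taken place.

*Proof.* Fix a possible value $h$ of the ledger. For each started match $m'$, let $\xi^h_{m'}$ be the record computed from its seed and the sampling distribution prescribed by $h$. These variables are independent.

By induction over the inspections, $\mathcal L=h$ if and only if every past inspection, evaluated with the record $\xi^h_{m'}$ and the state prescribed by $h$, has the result prescribed by $h$. Thus

$$\{\mathcal L=h\}=\bigcap_{m'}\{\xi^h_{m'}\in E_{m'}\}$$

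for sets $E_{m'}$ that depend only on $h$ and the moment. On this event $\xi_m=\xi_m^h$. So given $\mathcal L=h$, the law of $\xi_m$ is $\nu_m$ conditioned on $E_m$.

If $m$ does not appear in $h$, then $E_m$ consists of the records that would have caused no elimination so far. It contains "void", so $\nu_m(E_m)\ge\frac12$, which gives part 1. It contains every record described in part 2, which gives part 2. ∎

### A.3 Proof of Lemma 3

Consider pairs $(m,j)$ with $j\ge2$ and $m$ a match of level $\lambda_j$. Put

$$t_{mj}=s_m+r_j+d_j,\qquad y_{mj}=\frac{w_j(s_m)}{k(s_m)^2}.$$

Call $(m,j)$ *stable* if $s_m$ and $t_{mj}$ are contested slots of the same epoch, $j$ is active at the start of $t_{mj}$, and $w_1(t_{mj})\le2w_1(s_m)$. Call it *clean* if, in addition, $m$ has removed no arm before slot $t_{mj}$.

**Step 1: charging slots to stable pairs.** Fix an epoch $e$ with parameter $k\ge2$, and an arm $j\ge2$. The contested slots of the epoch at which $j$ is active form an interval. Cut it into maximal pieces on which $\lfloor\log_2w_1\rfloor$ is constant. Since $w_1$ is nondecreasing, there are at most $2+2g_e$ pieces.

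The last $2r_j+d_j$ slots of a piece contribute at most $\bar w_j/k$ to the sum in the lemma, because $2r_j+d_j\le kr_j+d_j$.

For any other slot $s$ of the piece, let $m$ be the match of level $\lambda_j$ with $s\le s_m<s+r_j$. Both $s_m$ and $t_{mj}$ lie in the piece, so $(m,j)$ is stable. The slot contributes at most $w_j(s_m)/(k^2r_j)$, and at most $r_j$ slots are charged to $(m,j)$.

Summing over $j$ and using Lemma 2, the epoch contributes at most

$$4+4g_e+\sum_{(m,j)\text{ stable in epoch }e}y_{mj}.\tag{1}$$

**Step 2: stable pairs that are not clean.** At most $k/2$ matches of the epoch remove an arm, and each has $\sum_jy_{mj}\le2/k$. These pairs add at most 1 per epoch.

**Step 3: clean pairs.** Let $\Psi$ be the sum of $1/w_1$ over all eliminations made by arm 1, with $w_1$ taken just before the elimination. Since $\log(1+1/w)\ge1/(2w)$ for $w\ge1$,

$$\Psi\le2\sum_eg_e\le12\log K.\tag{2}$$

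For $s_m\le t<t_{mj}$ with $t\le T/2$, let $F_{mjt}$ be the event that, just before the inspection of $m$ in slot $t$:

- $m$ started in the current epoch and is not in the ledger;
- arms 1 and $j$ are active;
- $w_1\le2w_1(s_m)$.

The ledger at that moment determines $F_{mjt}$. If $F_{mjt}$ holds and $\xi_m=(1,j,t)$, then arm 1 removes $j$ at this inspection and adds at least $1/(2w_1(s_m))$ to $\Psi$. Different triples $(m,j,t)$ give different eliminations. By part 2 of Lemma 9,

$$\mathbb E\Psi\ge\sum_{m,j,t}\mathbb E\Big[\mathbb I(F_{mjt})\,\frac{\nu_m(1,j,t)}{2w_1(s_m)}\Big].$$

If $(m,j)$ is clean, then $F_{mjt}$ holds for every $t\in[s_m,t_{mj})$. The match has at least $64\ell x_j$ slots and ends before $s_m+r_j$. By Proposition 1, a fresh match with pair $(1,j)$ passes the test before slot $t_{mj}$ with probability at least $1-2e^{-\ell}\ge\frac12$. Including the coin, and using part 3 of Lemma 2,

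$$\sum_{s_m\le t<t_{mj}}\nu_m(1,j,t)\ge\frac12\cdot\frac{w_1(s_m)}{2k(s_m)}\cdot\frac{w_j(s_m)}{2k(s_m)}\cdot\frac12=\frac{w_1(s_m)\,y_{mj}}{16}.$$

Hence $\mathbb E\sum_{\text{clean}}y_{mj}\le32\,\mathbb E\Psi\le384\log K$ by (2). Summing (1) over the epochs and applying Step 2 and Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 4

An uncontested slot has zero regret unless arm 1 has been removed. By Lemma 2, uncontested slots contribute at most 1 in expectation.

Fix a slot $s$, belonging to match $m$, and condition on the ledger at its start. Suppose that $s$ is contested. The match can be live only if it started in the current epoch and is not in the ledger. In that case let $p'$ be the distribution in force at $s_m$. By part 1 of Lemma 9, the expected regret from a live match is at most

$$\sum_{i,j\in\mathcal A}p'(i)p'(j)(\Delta_i+\Delta_j)\le2\sum_{j\in\mathcal A}p'(j)\Delta_j.$$

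The expected regret from self-duels is at most $2\sum_jp(j)\Delta_j$. For active $j$, Lemma 2 bounds both $p'(j)$ and $p(j)$ by $2w_j(s)/k$. So the slot has conditional expected regret at most $\frac8k\sum_jw_j(s)\Delta_j$.

We now bring in the rank. The arms $j\le k/4$ have total weight at most $2k$. More than $k/4$ active arms have $j>k/4$. Each of these has weight at least 1, and a gap no smaller than that of any arm $j\le k/4$. Therefore

$$\sum_{j\le k/4}w_j(s)\Delta_j\le8\sum_{j>k/4}w_j(s)\Delta_j,$$

and so

$$\mathbb E[\mathcal R(T)]\le1+72\,\mathbb E\sum_{s\text{ contested}}\ \sum_{j>k(s)/4}\frac{w_j(s)}{k(s)}\Delta_j.$$

Let $\Gamma$ be the maximum in the theorem. Arms with $\Delta_jT\le\Gamma$ contribute at most $\Gamma$ to the double sum. Every other arm has $\Delta_j(d_j+jr_j)\le C\Gamma$. For such an arm, $j>k(s)/4$ implies $\Delta_j\le C\Gamma/(k(s)r_j+d_j)$. By Lemma 3, these arms contribute at most $C\Gamma\log K$ in expectation. ∎

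### A.5 Proof of Corollary 5

Take $d_j$ to be the median, so that $x_j\le2/\Delta_j^2$. We have $\Delta_j\min\{T,\Delta_j^{-\beta}\}\le T^{1-1/\beta}$. If $x_j\ge T$, then $\Delta_jT\le\sqrt{2T}$. Otherwise, bounding a minimum by a geometric mean,

$$\Delta_j\min\{T,\ Kx_j\log^2x_j\log T\}\le\sqrt{2KT\log^3T}.$$

Theorem 4 now gives the upper bound.

The lower bound $\Omega(\sqrt{KT})$ is the standard one for duels without delay (see Yi et al., 2024, Appendix D). For the other term, let a uniformly random arm beat all others with margin $\delta=T^{-1/\beta}/2$, let the others be tied, and let every delay equal $T$. Nothing is observed, so the expected regret is $\delta T(1-1/K)\ge T^{1-1/\beta}/4$. ∎

## Appendix B. Regret Analysis of Verified VWE-Delay

We prove Theorem 6. Draw in advance the outcomes and delays of the verification slots of every ordered pair, and put $n_j=\lceil64Lx_j\rceil$. Let $\mathcal E$ be the event that, for all $j\ge2$:

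- the pair $(j,1)$ fails the test for all $n,d\le T/2$;
- the pair $(1,j)$ passes it for $n=n_j$ and $d=d_j$.

By Proposition 1, $\mathbb P(\mathcal E^c)\le2K(T^2/4+1)T^{-5}\le T^{-2}$, so $\mathcal E^c$ contributes at most 1. The event $\mathcal E$ is independent of the runs of Algorithm 1, and we condition on it. The algorithm can then commit only to arm 1.

**Main cost.** Over all phases together, the first $n_j$ verification slots of the pairs $(1,j)$ cost at most $\sum_j\Delta_jn_j\le CH\log T$.

**Other costs of phase $i$.** Suppose that the phase is reached. There are three further contributions to its expected regret.

1. By Theorem 4, the run of Algorithm 1 costs at most $1+C\log K\,(B+G\log^2\Lambda\log T_i)$.
2. The run returns a wrong arm with probability at most $1/T_i$. Verifying that arm costs at most $T_i$, so this contributes at most 1.
3. Suppose that the run returns arm 1. The verification slots of $(1,j)$ after the $n_j$-th lie in a window of $d_j$ slots. Order the arms by the time at which they leave the cycle in this phase, breaking ties arbitrarily. If $j$ is $r$-th from last, it is played at most once in any $r$ consecutive slots. So it has at most $1+d_j/r$ extra slots. In total these cost at most $K+B(1+\log K)$.

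Since $G\ge2K$, the sum of the three is at most $C(B+G)\log K\log^2\Lambda\log T_i$.

**Number of phases.** In a contested slot at least $\lceil k/2\rceil+1$ arms are active, so $\sum_{j\ge2}w_j/k\ge\frac12$. By Lemma 3 with horizon $T_i$, the expected number of contested slots is at most

$$C\log K\max_j(Kr_j+d_j)\le C\Lambda^3\log T_i.$$

The run fails to return arm 1 only if it removes arm 1 or all its $T_i/2$ slots are contested. By Lemma 2 and Markov's inequality, this has probability at most $C\Lambda^3\log T_i/T_i$. If it returns arm 1, verification needs at most $K\max_jn_j+\max_jd_j\le C\Lambda^3$ slots.

So for a suitable constant $C_0$, a phase with $T_i\ge C_0\Lambda^4$ is followed by another with conditional probability at most $1/4$. The first such phase has $\log T_i\le C\log\Lambda$, and $\log T_i$ doubles from one phase to the next. Hence

$$\sum_i\mathbb P(\text{phase }i\text{ is reached}\mid\mathcal E)\,\log T_i\le C\log\Lambda.$$

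Adding the costs proves the theorem. ∎

## Appendix C. Lower Bounds on the Regret

For Theorem 7 and part 1 of Proposition 8, we help the learner by revealing $D_t$ immediately, together with $X_t$ whenever $D_t<\infty$. Suppose that two instances give a pair the same delay distribution, finite with probability $q$, and winning probabilities $\mu,\mu'\in[\frac14,\frac34]$. One duel then has Kullback–Leibler divergence

$$q\,\mathrm{kl}(\mu,\mu')\le\frac{q(\mu-\mu')^2}{\mu'(1-\mu')}\le6q(\mu-\mu')^2.\tag{3}$$

We use the chain rule for the divergence of a stopped history, and the inequalities of Pinsker and Bretagnolle–Huber (Lattimore and Szepesvári, 2020, Chapters 14–15). For any event $E$, these two state that

$$|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P,Q)/2},\qquad P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.$$

### C.1 Proof of Theorem 7

Let $n=\lceil(K-1)/(384q\Delta^2)\rceil$, so that $n\le T/2$. Let $E$ be the event that $z$ is selected in at least $n$ steps. On $I_0$, the regret is at least $\Delta T/2$ outside $E$. If the expected regret on $I_0$ is below $\Delta T/4$, then $\mathbb P_0(E)\ge\frac12$.

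Stop the run just before the outcome of the $n$-th step involving $z$, or at time $T$ if there is no such step. The stopped history determines $E$. In this history, let $N_{az}$ count the observed duels between $a$ and $z$, and let $N_a$ count all observed duels involving $a$. Then $\sum_aN_{az}\le n-1$ and $\sum_aN_a\le2T$. By (3), the stopped laws satisfy

$$\sum_{a\ne z}\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le24q\Delta^2(n-1)+12\varepsilon^2T\le\frac{K-1}8.$$

So some $a$ has divergence at most $1/8$, and Pinsker's inequality gives $\mathbb P_a(E)\ge\frac14$. On $I_a$, each step involving $z$ costs at least $\Delta/2$. The expected regret is therefore at least $n\Delta/8\ge(K-1)/(3072q\Delta)$. ∎

### C.2 Proof of Proposition 8

**Part 1.** Let all other pairs be tied and have delay 1. Fix $j\ge2$. Form an alternative instance by exchanging $\mu_{1j}$ and $\mu_{j1}$, and letting $j$ beat each remaining arm with margin $\Delta_j\sqrt{\tau_j(\infty)}$. Arm $j$ is its Condorcet winner.

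Let $N_j$ count the steps involving $j$. By (3), the divergence between the two runs is at most $24\tau_j(\infty)\Delta_j^2\,\mathbb EN_j$. By consistency and Markov's inequality, $\mathbb P(N_j\ge T/2)$ in the original instance and $\mathbb P'(N_j<T/2)$ in the alternative are both at most $T^{-1+o(1)}$. The Bretagnolle–Huber inequality gives

$$\mathbb EN_j\ge\frac{(1-o(1))\log T}{24\,\tau_j(\infty)\Delta_j^2}.$$

The claim follows from $\mathcal R(T)\ge\frac12\sum_j\Delta_jN_j$.

**Part 2.** Let $\Delta_j=(j-1)/(2K)$. For $i<j$, let $\mu_{ij}=\frac12+\Delta_j$, and give the pair the fixed delay $d_j=\lceil b/\Delta_j\rceil$ in both orders. Self-duels have delay 1. Then all $q_j=1$, and the stated bounds on $B$, $G$ and $x_j$ hold. Label the arms uniformly at random.

Fix $t$ with $2b\le t\le2Kb$, and let $k$ be the largest index with $d_k\ge t$. Since $d_2=2Kb$, we have $k\ge2$. By step $t$, no duel between two distinct arms of $\{1,\dots,k\}$ has been answered. These arms behave identically in all other duels. Given the labels of the remaining arms, the law of the history therefore does not depend on how these $k$ arms are labelled. Their average gap is $\Delta_k/2$, and all other arms have larger gaps. So step $t$ has expected regret at least $\Delta_k/2$.

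If $k<K$, then $d_{k+1}<t$, and so $\Delta_k\ge\Delta_{k+1}/2>b/(2t)$. If $k=K$, then $\Delta_k\ge\frac14\ge b/(2t)$. The expected regret is thus at least

$$\sum_{t=2b}^{2Kb}\frac b{4t}\ge\frac b4\log K,$$

and some fixed labelling attains this bound. ∎
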